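# The Exponent 4/3 in the Arboricity Dependence of a Distributed MIS Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree MIS algorithm of Barenboim et al. repeats a random-priority step under two degree thresholds. Nodes of high degree opt out, and nodes with many high-degree neighbors are set aside in batches as "bad." Pemmaraju and Riaz tuned this algorithm to run in $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$ rounds on graphs of arboricity $\alpha$. They remarked that a subpolynomial or additive dependence on $\alpha$ seemed hard to obtain from it.

We determine, up to a power of $\log\log\alpha$, the best dependence on $\alpha$ with which the algorithm can shatter a graph. We allow every choice of thresholds in which the opt-out threshold never increases, and we count the nodes left at the end as a last batch. One choice uses
$$O(\log^{4/3}\alpha+\log\Delta\cdot\log\log n+(\log\log n)^2)$$
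iterations, and with high probability each of its batches has components of size $(\alpha\log n)^{O(1)}$. Conversely, every choice with $o((\log\alpha/\log\log\alpha)^{4/3})$ iterations fails on some graph with maximum degree at most $\alpha$ and $n\approx2^{\log^2\alpha}$ nodes: with probability $1-o(1)$, one batch has a component of size at least $\sqrt n$. So the dependence can be made additive and polylogarithmic, but it cannot be lowered to the $O(\log\alpha)$ of Ghaffari's algorithm.

## 1 Introduction

A *maximal independent set* (MIS) is a set of pairwise nonadjacent nodes to which no node can be added. Luby [Lub86] and Alon, Babai and Itai [ABI86] compute one in $O(\log n)$ distributed rounds with high probability (whp), meaning probability at least $1-1/n$. In the version studied by Métivier et al. [MRSZ11], each active node draws a random priority in each iteration, and local maxima join the MIS.

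Lenzen and Wattenhofer [LW11] and Barenboim et al. [BEPS16] obtained sublogarithmic algorithms for trees by repeating this step only until the graph *shatters* into small components. Barenboim et al. also impose degree thresholds that fall as the algorithm proceeds. Pemmaraju and Riaz [PR16] used read-$k$ inequalities to extend this tree algorithm to graphs of *arboricity* $\alpha$, whose edges split into $\alpha$ forests. Their algorithm, BoundedArbIndependentSet, leads to a bound of $O(\alpha^9\sqrt{\log n\log\log n})$ rounds.

Their paper raises a natural question: how small can the dependence on $\alpha$ be made by changing the parameters of this algorithm? Below degree $\alpha$, arboricity gives no information. There the best published bound that we know for shattering by degree thresholds is $O(\log^2\Delta)$ iterations, where $\Delta$ is the maximum degree ([BEPS16]; see also [Gha16, §2.2] and [DGHMN26]).

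Ghaffari [Gha16] introduced a different algorithm, which shatters in $O(\log\Delta)$ rounds and gives $O(\log\alpha+\sqrt{\log n})$ rounds overall. Khoury and Schild later improved this on trees [KS25], and proved that every MIS algorithm needs $\Omega(\log n/\log\log n)$ rounds on general graphs [KS26]. Lower bounds that hold for all algorithms cannot tell us whether thresholds alone can match Ghaffari's algorithm.

The difficulty is that a dense spot can keep its degree for $t$ iterations with probability about $2^{-t}$. While it does so, it blocks nodes of lower degree, which block others in turn. We show that this makes the cost of lowering degrees by a factor $2^g$ about $g^{3/2}$ iterations. Shattering also needs about $\ell=\log\alpha$ iterations before each drop of the threshold, to make the surviving dense spots rare. The total cost $(\ell/g)(g^{3/2}+\ell)$ is smallest at $g=\ell^{2/3}$, where it is of order $\ell^{4/3}$.

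### 1.1 Schedules

Degrees and neighbors always refer to active nodes, and logarithms are binary. A *schedule* is a finite sequence of triples $(\rho_t,a_t,b_t)$ with $\rho_1\ge\rho_2\ge\cdots$. It may depend on $n$, $\Delta$ and $\alpha$. Iteration $t$ has three steps.

1. Each node of degree at most $\rho_t$ is *competitive* and draws a uniform priority in $(0,1)$.
2. A competitive node *wins* if its priority exceeds those of all its competitive neighbors. Winners join the independent set. They and their neighbors are removed.
3. Each node with more than $a_t$ neighbors of degree greater than $b_t$ is declared *bad* and removed. These nodes form the *batch* $B_t$.

Setting $a_t=\infty$ skips the third step, and setting $b_t=0$ makes it remove the nodes of degree greater than $a_t$. In the last iteration we set $a_t=b_t=-1$, so that all remaining nodes form the last batch.

BoundedArbIndependentSet uses $\rho=8\ln\Delta\cdot\Delta/2^{k+1}$ during its $k$th scale, and $(a,b)=(\Delta/2^{k+2},\Delta/2^k+\alpha)$ at the end of that scale.

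### 1.2 Our Results

**Theorem 1.1.** *For all $\alpha\le\Delta<n$ there is a schedule with*
$$O\big(\log^{4/3}\alpha+\log\Delta\cdot\log\log n+(\log\log n)^2\big)$$
*iterations and $O(1+\log^{1/3}\alpha)$ nonempty batches that has the following property. On every $n$-node graph of maximum degree at most $\Delta$ and arboricity at most $\alpha$, whp each batch induces components of size $(\alpha\log n)^{O(1)}$. For $\alpha=\Delta$, which covers all graphs, the middle term can be dropped.*

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all large $\alpha$ and $n=\lceil2^{\log^2\alpha}\rceil$. For every schedule with at most $c(\log\alpha/\log\log\alpha)^{4/3}$ iterations, there is an $n$-node graph of maximum degree at most $\alpha$ on which, with probability $1-o(1)$, a single batch has a component with at least $\sqrt n$ nodes. Moreover, some node is declared bad with probability at least $\alpha^{-1/20}$.*

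For the parameters of Theorem 1.2, the bound of Theorem 1.1 is $O(\log^{4/3}\alpha)$. The exponent is therefore tight.

Both theorems concern single batches, since the batches can be finished one after another. We do not bound the components of their union. Theorem 1.2 does not cover opt-out thresholds that rise again. Nor does it cover algorithms that hand a large graph of bounded degree to a different procedure, as [PR16] does at degree $\mathrm{poly}(\alpha\log\Delta)$.

Several ingredients are borrowed.

- Our first phase follows the invariant and the read-$k$ analysis of [BEPS16, PR16].
- Working in blocks of $\sqrt{\log\Delta}$ halvings appears in [Gha16, §2.1].
- Sampling the relevant nodes in advance comes from [Gha17, GU19].
- Davies-Peck et al. [DGHMN26] show that independence across many iterations can fail in shattering arguments. Like them, we multiply one-step conditional bounds.
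- Clique blow-ups appear in [KS26], and layers of geometrically growing size appear in the lower bound for greedy MIS in [MS26].

## 2 A Schedule for Bounded Arboricity Graphs

Assume that $n$ is large, and round $\Delta$ up to a power of two. Let $m=\lceil100\ln n\rceil$ and $D^*=10^5\alpha^2m^2$. Let $\Delta_1$ be the least power of two that is at least $D^*$, and put
$$\ell=\log\Delta_1,\qquad g=\lceil\ell^{2/3}\rceil+\lceil\log\log n\rceil\le3\ell .$$
Below, $C$ is a large absolute constant.

> **Algorithm 1.**
> 1. *Sparse scales.* Set $D=\Delta$. While $D\ge D^*$, run $\lceil C\log\log n\rceil$ iterations with $\rho=D$, and then halve $D$.
> 2. *Bridge.* Run $C\ell$ iterations with $\rho=D$. Declare the nodes of degree greater than $D$ bad. Keep $\rho=D$ from now on, so that no node opts out again.
> 3. *Dense scales.* Set $K=\Delta_1$. While $K>2^{3g}$, run $\lceil Cg^{3/2}\rceil$ iterations, divide $K$ by $2^g$, and declare the nodes of degree greater than $K$ bad.
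> 4. *Last scale.* Run $\lceil Cg^{3/2}\rceil$ iterations and declare all remaining nodes bad.

Step 1 takes $O(\log\Delta\log\log n)$ iterations and is empty when $\alpha=\Delta$. The other steps take
$$O(\ell\sqrt g)=O\big(\ell^{4/3}+(\log\log n)^2\big)$$
iterations and produce $O(1+\ell/g)$ batches. Since $\ell=O(\log\alpha+\log\log n)$, these are the counts in Theorem 1.1.

### 2.1 Finishing Up

For $t\ge(\alpha\log n)^{c'}$, with $c'$ a large constant, [BEPS16, Theorem 7.2] whp reduces the maximum degree to $t\alpha$ in $O(\log_tn)$ rounds. Apply it first, with $\log t=\Theta(\log\alpha+\sqrt{\log n/\log\log n})$. The graph is then shattered in
$$O\big(\sqrt{\log n\log\log n}+\log^{4/3}\alpha\big)$$
rounds in total. The deterministic algorithm of [GGR21] finishes the batches in $\mathrm{poly}(\log\alpha+\log\log n)$ further LOCAL rounds. This retains the dependence on $n$ of [PR16] and makes the dependence on $\alpha$ additive and polylogarithmic.

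## 3 Analysis of the Schedule

The sparse scales are handled by a read-$k$ inequality. For the dense scales we first analyze an abstract deletion process on a graph of maximum degree $R$. We then use sampling to view one dense scale as such a process with $R=2^{4g}$.

We use three tools.

**Theorem 3.1** ([GLSS15, Theorem 1.1]). *Let $Y_1,\dots,Y_N$ be indicator functions of independent variables, each of which influences at most $k$ of the $Y_i$. Then $Y=\sum_iY_i$ satisfies $\Pr[Y\le\mathbb EY-x]\le\exp(-2x^2/(kN))$.*

**Lemma 3.2.** *Let events $E_i$ have weights $w_i\ge0$ of total at most $W$. Let "conflict" be a symmetric reflexive relation on them. Suppose that any $k$ pairwise non-conflicting events all occur with probability at most $p^k$, and that the events conflicting with any one event have total weight at most $\omega$. Then for each integer $R\ge1$,*
$$\sum_iw_i\mathbf 1[E_i]\le R(pW+R\omega)$$
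*except with probability $R^{-R}$.*

*Proof.* Expand the $R$th moment as a sum over $R$-tuples of indices. Call a position fresh if its index conflicts with no earlier index. A tuple with $k$ fresh positions occurs with probability at most $p^k$. Summing over the positions from last to first bounds the moment by $(pW+R\omega)^R$. Apply Markov's inequality. ∎

**Lemma 3.3** (cf. [Bec91, BEPS16]). *Let "linked" be a fixed symmetric reflexive relation on $n$ nodes, with each node linked to at most $\lambda$ nodes. Let $X$ be a random set with $\Pr[S\subseteq X]\le q^{|S|}$ for every pairwise unlinked $S$. Then, except with probability $n(4\lambda^2q)^k$, each linked component of $X$ has fewer than $\lambda k$ nodes.*

*Proof.* From a larger component one can greedily pick $k$ pairwise unlinked nodes, each two links away from an earlier one. Counting rooted trees shows that there are at most $n(4\lambda^2)^k$ such sets. ∎

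### 3.1 The Sparse Scales

Orient the edges so that each node has at most $\alpha$ out-neighbors, called its *parents*. Its in-neighbors are its *children*. We maintain the following condition, which is trivial for $D=\Delta$:
$$\text{each node has at most $D/4$ neighbors of degree greater than $D$.}\tag{$*_D$}$$
Call a competitive node *marked* if its priority exceeds $1-1/(2D)$. A marked node with no marked neighbor wins.

**Lemma 3.4.** *In an iteration with $\rho=D$, a node $v$ with at least $3D/4$ competitive neighbors is removed with probability at least $1/8$. If it has at least $3Dm$ of them, it survives with probability at most $(7/8)^m$.*

*Proof.* A candidate is a competitive neighbor of $v$ whose mark is unrevealed and which has no neighbor known to be marked. In one trial, reveal up to $3D/4$ candidates, stopping at the first marked one, $u$. Then reveal the unrevealed competitive neighbors of $u$, again stopping at the first marked one.

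With probability at least $(1-e^{-3/8})/2>1/8$, such a $u$ exists and wins. A failed trial uses up at most $3D$ candidates. ∎

**Lemma 3.5.** *If $(*_D)$ holds at the start of a sparse scale, then except with probability $n^{-3}$, at its end $(*_{D/2})$ holds and all degrees are at most $4Dm$.*

*Proof.* The degree bound holds after the first iteration, by Lemma 3.4 and $(*_D)$. Fix a later iteration and a node $v$. Let $M$ be the set of neighbors of $v$ of degree greater than $D/2$, and suppose that $D/8<|M|\le4Dm$.

Each $w\in M$ has at least $D/4-\alpha\ge D/8$ competitive children. Fix a set $C_w$ of exactly $D/8$ of them. Let $Y_w$ indicate that exactly one $u\in C_w$ is marked and that no child of $u$ is marked. Then $\mathbb EY_w\ge\frac1{16}\cdot\frac7{16}>\frac1{40}$. A mark influences $Y_w$ only when $w$ is a parent or grandparent of its node, so the family is read-$2\alpha^2$. By Theorem 3.1, $\sum_wY_w\ge|M|/80$ except with probability $e^{-m}$.

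If $Y_w=1$, then $w$ is removed unless $u$ has a marked parent. Consider the edges from $\bigcup_wC_w$ to parents that have both ends marked. Their expected number is at most $\alpha m/8$, so they include $\alpha m$ disjoint edges with probability at most $(e/8)^{\alpha m}$. Also, no competitive node has $m$ marked neighbors, except with probability $n2^{-m}$. Hence there are at most $2\alpha m^2$ such edges, and they affect at most $2\alpha^2m^2\le|M|/160$ nodes $w$.

Thus $|M|$ shrinks by a factor $159/160$ per iteration until it is at most $D/8$. This takes $O(\log m)$ iterations. A union bound over nodes and iterations completes the proof. ∎

During the bridge, the maximum degree is at most $\Delta_1^2$ and $(*_D)$ holds. By Lemma 3.4, a node of degree greater than $D$ is removed with probability at least $1/8$ in each iteration. Given the past, these removals are independent for nodes at distance at least five. Lemma 3.3 with $k=\lceil\log n\rceil$ shows that the batch of the bridge has components of size $\Delta_1^{O(1)}$, except with probability $n^{-3}$.

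### 3.2 Local Deletion Processes

Fix a constant $c\in(0,1)$. Let $R$ be a large integer, let $D_0\ge1$, and let $\Gamma$ be a graph with maximum degree at most $R$ and at most $2^R$ nodes. Two nodes are *close* if their distance in $\Gamma$ is at most four. Each node is close to at most $R^5$ nodes. We write $N[\cdot]$ for closed neighborhoods in $\Gamma$.

Consider a random decreasing sequence of induced subgraphs of $\Gamma$, with degrees measured in the current one. A node of degree $d>D_0$ is *exposed* if at least a third of its neighbors have degree at most $2d$.

The sequence is a *local process* if the following holds at each step, given the past. The nodes of $\Gamma$ carry independent random variables. Each exposed node $v$ has an event $K_v$ that has probability at least $c$, depends only on the variables within distance two of $v$, and implies that $v$ is deleted. Other deletions are arbitrary.

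A *clustering at level $D\ge D_0$* partitions the nodes of degree greater than $D$, called *high*, so that no two close nodes lie in different clusters. A cluster *persists* while it contains a high node. Let $\Phi_C$ be the sum of the degrees of the high nodes of cluster $C$.

**Lemma 3.6.** *(a) Any $k$ given clusters of size at most $R^5$ all persist for $\tau$ steps with probability at most $(R^6(1-c/6)^\tau)^k$.*

*(b) If $\Phi_C\ge R^5$, then in one step $\Phi_C$ shrinks by a factor $1-c/12$, except with probability $R^{-R}$.*

*Proof.* We localize Luby's edge count. At least $\Phi_C/2$ edges touch high nodes of $C$. Direct each toward an endpoint of larger degree, breaking ties arbitrarily. This endpoint is again a high node of $C$. A node that is not exposed receives fewer than a third of its edges. So the exposed high nodes of $C$ have total degree at least $\Phi_C/6$.

The potential drops by at least $\sum_v\deg(v)\mathbf 1[K_v]$, summed over these nodes. This sum has mean at least $c\Phi_C/6$. The sums for different clusters are independent given the past, and multiplying over clusters and steps gives (a).

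The sum also consists of at most $\Phi_C$ indicators that form a read-$2R^3$ family. Theorem 3.1 gives (b). ∎

**Theorem 3.7.** *After $O(\log^{3/2}R)$ steps of a local process there is, except with probability $2^{-R}$, a clustering at level $D_0$ whose clusters have at most $R^5$ nodes.*

### 3.3 Proving the Invariant

Let $j=\lfloor\sqrt{\log R}\rfloor$ and $p=R^{-200}$. Let $\tau$ be a large constant multiple of $\log R$, so that $j\tau^j\le R$ for large $R$. We prove Theorem 3.7 by maintaining the following.

> **INVARIANT at level $D$.**
> (i) There is a clustering at level $D$ with clusters of size at most $R^5$.
> (ii) There is a symmetric nonnegative matrix $Q$, with row sums at most $R^{10}$, such that $\sum_{k=0}^j(A/D)^k\le Q$ entrywise for the adjacency matrix $A$ of every subgraph of the current graph with maximum degree at most $D$.

The Invariant holds initially with $D=R$, taking $A$ to be the whole graph in the definition of $Q$. We show that three phases of $\tau$ steps take it from level $D$ to level $D'=\max(D_0,D/2^j)$, except with probability $O(\tau2^RR^{-R})$. Repeating this $O(\sqrt{\log R})$ times proves the theorem. Below we discard the exceptional events of Lemmas 3.2, 3.3 and 3.6(b).

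Define the *zone* of $v$ as $Z(v)=\{u:Q(v,u)\ge R^{-11}\}$. It contains $v$ and has at most $R^{21}$ nodes.

**Phase 1: old clusters become rare.** By Lemma 3.6(a), any $k$ clusters all persist through this phase with probability at most $p^k$. Let $Y$ be the union of the disjoint sets $N[C]$ over the persisting clusters, and let
$$X_1=\{v:Z(v)\cap Y\ne\emptyset\}.$$
Fix $v$, and give cluster $C$ the weight $\sum_{u\in N[C]\setminus Z(v)}Q(v,u)\le2R^{-5}$. Lemma 3.2, in which each cluster conflicts only with itself, gives
$$\sum_{u\in Y}Q(v,u)\le R^{-2}\qquad\text{for all }v\notin X_1.\tag{1}$$
Let $O$ be the graph at the end of the phase with its high nodes deleted. Its maximum degree is at most $D$.

**Phase 2: tracing survivors backward.** Suppose that $v$ has degree greater than $D'$ at the end of this phase. Start a token at $v$ and go through the steps of the phase in reverse order.

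- Stop as soon as the token is in $Y$.
- If the token's node was exposed in the current step, *assign* the step to that node and stay.
- Otherwise, move to a uniformly random neighbor among those that had more than twice its degree at the start of the step.

Each move has more than $D'/2$ choices and more than doubles the degree. The token moves only within $O$, so it makes $k<j$ moves. Each particular sequence of $k$ moves has probability at most $(2/D')^k\le RD^{-k}$. If $v\notin X_1$, then (ii) and (1) show that the token stops in $Y$ with probability at most $1/R$.

A *route* from $v$ is a walk from $v$ of length $k<j$ in $O$, together with the $k$ steps at which it moves. It assigns each of the other steps to a node. Give it weight $(2/D')^k$. The routes from $v$ have total weight at most $R^2$, and those that visit a node $u$ have total weight at most $R^2Q(v,u)$.

A route is *lucky* if in each assigned step its node is exposed and survives. A token that does not stop in $Y$ follows a lucky route. Call a route *near* if it assigns at least $\tau/3$ steps to nodes in $Z(v)$. Otherwise call it *far*. A far route assigns at least $\tau/3$ steps to nodes outside $Z(v)$.

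Condition on Phase 1. Let two far routes conflict if they contain close nodes that both lie outside $Z(v)$. Conditioning step by step shows that $k$ non-conflicting far routes are all lucky with probability at most $(1-c)^{k\tau/3}\le p^k$. The routes conflicting with a given one weigh at most $jR^5\cdot R^2\cdot R^{-11}\le R^{-3}$. By Lemma 3.2, the lucky far routes from $v$ weigh at most $1/4$.

Let $X_2$ be the set of nodes whose lucky near routes weigh at least $1/2$. Since $1/R+1/4+1/2<1$, every node of degree greater than $D'$ now lies in $X=X_1\cup X_2$.

**The set $X$ is sparse.** Call two nodes *linked* if their zones contain close nodes, or if both zones meet $N[C]$ for the same cluster $C$. This relation is fixed before Phase 1. Close nodes are linked, and each node is linked to at most $R^{49}$ nodes.

Let $S$ be pairwise unlinked. For $S\subseteq X_1$, distinct clusters must persist, one for each node of $S$. This has probability at most $(R^{21}p)^{|S|}$. Given Phase 1, the product over $S$ of the lucky near weights has expectation at most $(R^2p)^{|S|}$. So $S\subseteq X_2$ has conditional probability at most $(2R^2p)^{|S|}$. Summing over the ways to split $S$ between $X_1$ and $X_2$ gives
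$$\Pr[S\subseteq X]\le R^{-178|S|}.\tag{2}$$

Put $\tilde Q(v,v')=\sum_{u\in N[v],\,u'\in N[v']}Q(u,u')$. Its row sums are at most $R^{13}$. Call $v$ and $v'$ *tied* if they are linked or if $\tilde Q(v,v')\ge R^{-59}$. Each node is tied to at most $R^{73}$ nodes. By (2) and Lemma 3.3 with $k=R$, the tied components of $X$ have fewer than $R^{74}$ nodes. By (2) and Lemma 3.2, with linked nodes in conflict, every $v$ satisfies
$$\sum_{v'\in X\text{ not tied to }v}\tilde Q(v,v')\le R^{-7}.\tag{3}$$

**Phase 3: restoring the Invariant.** From now on, high means of degree greater than $D'$. The tied components of $X$ give a clustering at level $D'$. By Lemma 3.6(b), after $\tau$ steps each cluster has at most $R^5$ high nodes. Keeping only these nodes proves (i).

For (ii), give each walk of length $k$ in the current graph the weight $D'^{-k}$. Call a walk *clean* if it has length at most $j$ and no high interior node. Let $\kappa(x,y)$ be the total weight of clean walks from $x$ to $y$, including the walk of length zero when $x=y$. The matrix $\kappa$ is symmetric, and its row sums are at most $1+jR\le R^2$.

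If $x$ and $y$ lie in different clusters, the interior of a clean walk between them lies in a subgraph of maximum degree at most $D'$. The old matrix $Q$ therefore gives $\kappa(x,y)\le2^{j^2}\tilde Q(x,y)\le R\tilde Q(x,y)$. Define
$$E(x,C)=\sum_{y\in C}\kappa(x,y),\qquad\gamma(C,C')=\sum_{x\in C}E(x,C')\ \text{ for }C\ne C',\qquad\gamma(C,C)=0.$$
By (3), the row sums of $\gamma$ are at most $1/R$. Set
$$Q'=\kappa+(j+1)\,E\Big(\sum_{i\ge0}\big((j+1)\gamma\big)^i\Big)E^{\mathsf T}.$$
This matrix is symmetric, and its row sums are at most $R^2+2(j+1)R^2R^7\le R^{10}$.

Now take a walk of length at most $j$ in a subgraph of maximum degree at most $D'$. If it contains a high node, cut it at the first high node and at its last visit to that node's cluster. Repeat on the remainder. The pieces alternate between clean walks and walks with both ends in one cluster, and consecutive clusters differ. For fixed endpoints, the pieces of the second kind have total weight at most $j+1$, by the degree bound. Hence $Q'$ satisfies (ii) at level $D'$. This proves Theorem 3.7. ∎

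### 3.4 Finishing Up the Upper Bound

Set $R=2^{4g}$, so that $\log n\le R\le\Delta_1^{12}$.

**Lemma 3.8.** *Suppose that a dense scale starts with maximum degree at most $K$, and let $K'=K/2^g$. Except with probability $n^{-3}$, its batch has components of size $\Delta_1^{O(1)}$.*

*Proof.* Divide the scale into three parts. The first has $O(\log^{3/2}R)$ iterations. The other two have a large constant times $\ell$ iterations each, which is affordable because $\ell\le g^{3/2}$.

*Sampling.* Let $\pi=2^{3g}/K$, and let all nodes draw priorities in all iterations. For each iteration $t$ of the first two parts, let $S_t$ be the set of nodes with priority above $1-\pi$. Let $S_0$ be an independent sample of rate $\pi$.

For a node $v$ at the start of iteration $t$, consider four sets $A$:

- its neighbors at the start of the scale;
- its current neighbors;
- its current neighbors of degree at most $15\deg(v)$;
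- its current neighbors of degree greater than $K'$.

These sets are independent of $S_0$ and $S_t$. By Chernoff bounds, except with probability $n^{-10}$, all of them satisfy
$$\pi|A|/2-m\le|A\cap S|\le2\pi|A|+m\qquad(S=S_0,\ S_t).\tag{4}$$
We also require (4) for $S_0$ at the end of the second part. By (4), the graph $\Gamma$ induced by all the samples has maximum degree at most $R$.

*A local process.* Condition on all the samples. The priorities within $S_t$ are still independent and identically distributed, and independent of the past. We observe the subgraph induced by the active nodes of $S_0$, with $D_0=2^{2g}/8\ge30m$. If (4) ever fails, we delete the whole observed graph.

Let $v$ be exposed in the observed graph, with observed degree $d$. By (4), $d/3\le\pi\deg(v)\le3d$, and each neighbor of observed degree at most $2d$ has true degree at most $15\deg(v)$. Applying (4) again, $v$ has at most $7d$ active neighbors in $S_t$. At least $d/24$ of these have at most $91d$ active neighbors in $S_t$.

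Let $K_v$ be the event that one of these nodes $u$ has the highest priority among all active neighbors of $u$ and $v$ in $S_t$. Then $u$ wins, and $\Pr[K_v]\ge1/(24\cdot98)$. So the observed graphs form a local process.

*The batch.* By Theorem 3.7, after the first part there is a clustering at level $D_0$ with clusters of size at most $R^5$. Condition on it. By Lemma 3.6(a), any $k$ clusters persist through the second part with probability at most $\Delta_1^{-200k}$.

By (4), an active node of $S_0$ with true degree greater than $K'$ has observed degree greater than $D_0$. So after the second part, a node $v$ with no neighbor in a persisting cluster has at most $2m/\pi\le K'/2$ neighbors of degree greater than $K'$.

While $\deg(v)>K'$, at least half of the neighbors $u$ of such a $v$ have smaller degree. Each of them has the highest priority among the neighbors of $u$ and $v$ with probability at least $1/(2\deg v)$, and these events are disjoint. Thus $v$ is removed with probability at least $1/4$ in each iteration of the third part. Given the past, these removals are independent for nodes at distance at least five.

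Link two nodes if they are within distance four, or if both lie in or next to the same cluster. Each node is linked to at most $\Delta_1^{63}$ nodes. A pairwise unlinked set $S$ lies in the batch, with (4) holding, with probability at most $\Delta_1^{-190|S|}$. Apply Lemma 3.3 with $k=\lceil\log n\rceil$. ∎

In the last scale the maximum degree is at most $R$. The active graph is then itself a local process with $D_0=1$ and $c=1/9$, by the same disjoint events as above. In a component, the nodes of degree at least two form a connected set, so they lie in one cluster. By Theorem 3.7, the last batch has components of size at most $2R^6$. A union bound over the scales proves Theorem 1.1. ∎

## 4 A Lower Bound for Every Schedule

Notation in this section is independent of Section 3. We build *holders*, which are heavy cliques that block their neighbors until a prescribed time and then disappear. Each stage of the construction gains about $r^3$ iterations at the price of a factor $2^{O(r^2\log r)}$ in degree.

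Within a stage, a hub survives by luck, and a wide tree selects one lucky hub from many. The tree must be protected while its unlucky branches die. A hub that lasts long enough triggers a delay, which lets its tree outlive that protection. This tree then protects the next one.

### 4.1 Weighted Graphs and Gates

Put
$$T=3r^4,\quad J=T^4-1,\quad L=T^2(1+J+J^2),\quad N=L^r,\quad F=12r^2,\quad P=L^{Cr^2},$$
where the constant $C\ge100$ is fixed in Section 4.2. Let $r$ be the largest integer with $P^{r+1}\le\sqrt\alpha/10$. Then $r=\Theta((\log\alpha/\log\log\alpha)^{1/3})$. Fix a schedule with at most $r^4$ iterations, and define
$$U_m=P^{r-m}\lceil\sqrt\alpha\rceil,\qquad s_m=m(r^3+13r^2+3r+1),\qquad s'_m=s_m+8rm,$$
$$\theta_s=\min_{t\le s}\min\{\rho_t,\max(a_t,b_t)\}.$$
If a node and its neighbors have degree at most $\theta_s$, then in the first $s$ iterations it neither opts out nor becomes bad. Call stage $m\ge1$ *safe* if $\theta_{s'_m}\ge2U_{m-2}$. "At time $s$" means after $s$ iterations.

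A *vertex of weight $w$* stands for a clique of $w$ nodes, and an edge between vertices stands for a complete bipartite graph. The *rank* of a vertex is $-\ln$ of its highest priority, which is exponential with rate $w$. A vertex *beats* another if its rank is smaller. All vertices draw ranks in all iterations, whether active or not.

A vertex of weight $w$ is *typical* if its first $T$ ranks lie in $[1/(Lw),L/w)$. This fails with probability at most $2T/L$. A typical vertex always beats a typical vertex that is at least $L^2$ times lighter.

A *gadget* meets the rest of the graph only at its *terminal*. Its *solo run* is the execution on the gadget alone, with the same ranks. Suppose that the terminal and its neighbors have degree at most $\theta_s$. Then up to time $s$ the gadget follows its solo run, until the terminal wins in that run or an outside neighbor wins. Indeed, under this degree bound the outside edges change no opt-out or bad decision.

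> **INVARIANT for stage $m$.** There is a gadget with a terminal $H_m$ of weight $U_m$, and there are two events determined by its ranks.
> (i) The gadget is *good* with probability at least $1/2$. In that case $H_m$ is typical, and in the solo run it is removed, without winning, in an iteration $\sigma\in[s_m,s'_m]$.
> (ii) The gadget is *late* with probability at most $L^{-2r^3}$. If it is not late, then $H_m$ is inactive at time $s'_m$, whatever outside neighbors of total weight at most $U_m$ it has.

For stage 0 we use the empty gadget and $\sigma=0$.

A *gate* over some vertices, its *children*, adds two vertices $y$ and $x$. They are adjacent to each other and to all the children, and $w(x)\le w(y)/L^2$. The vertex $y$ receives no further neighbors. Gates that are unaffected by the thresholds have two properties.

**(G1)** The vertex $y$ is active whenever $x$ is, since any winner that removes $y$ also removes $x$. Once the children are gone, $y$ wins unless $x$ beats it. So if $x$ is active at time $u$ and has beaten $y$ in $e$ iterations, then some child is active at time $u-1-e$, provided this time is nonnegative.

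**(G2)** If $x$ and $y$ are typical, then $x$ never wins. Suppose also that no neighbor of $x$ other than $y$ wins, and that some child always beats $y$ and is active at time $u$. Then $x$ is active at time $u+1$.

A *chain* on a vertex consists of $F$ successive gates with one child each. Along it, the weight falls by a factor $L^2$ from each new vertex to the next.

A *spider* consists of a hub $h$ and $T^2$ legs $h\,p_i\,q_i$, with $w(h)=Jw(p_i)=J^2w(q_i)$. Given $\varepsilon\ge L^3/w(h)$, the spider *stalls* in an iteration if:

- the rank of $h$ is below $\varepsilon$;
- in one active leg, $q_i$ beats $p_i$ and $p_i$ beats $h$;
- in all other active legs, $h$ beats $p_i$ and $p_i$ beats $q_i$.

A stall removes one leg and preserves the hub.

**Lemma 4.1.** *For a fixed leg, $q_i$ beats $p_i$ and $p_i$ beats $h$ with probability $1/(T^2L)$. If at least $T^2-T$ legs are active, the spider stalls with probability at least $(1-1/T)^2/L$.*

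*Proof.* The first probability equals $\frac1{1+J+J^2}\cdot\frac1{1+J}$. Given that event, the rank of $h$ is a sum of three exponentials and has mean at most $3/w(h)$. So the other requirements fail with probability at most $3/L^3+4T^2/J\le1/T$. Sum over the active legs. ∎

### 4.2 The Construction of One Stage

Suppose that stage $m\le r$ is safe and that the Invariant holds for stage $m-1$. Write $s=s_{m-1}$ and $s'=s'_{m-1}$, so that $s'-s\le8r^2$. A *holder* is a fresh copy of the gadget for stage $m-1$, and $H$ denotes its terminal. For $-3r\le k\le r^2$, put
$$w_k=U_mN^9L^{r^2+2}L^{4(r^2-k)}.$$

**Seeds.** Let $\eta=1/\lfloor r/(3\ln T)\rfloor$. For $t\le r(r^2+3)$, let $M=\lceil2T^2(1-\eta)^{-t}\rceil$, which is $L^{O(r^2)}$. A *seed of length $t$* has the following parts.

- A spider with hub $h$.
- A chain on $h$ that ends in the terminal $z$, of weight $w_0$. The terminal is also adjacent to $h$.
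- $M$ *atoms*. Each is an edge $c_id_i$, with $c_i$ also adjacent to $h$ and $z$. Here $w(d_i)=ML^2w_0$ and $w(c_i)=(1/\eta-1)w(d_i)$, so $d_i$ beats $c_i$ with probability $\eta$.
- A holder, with $H$ adjacent to the whole spider and to all $d_i$.

Call the vertices of the chain and the atoms *light*, and let $\omega$ be their total weight. Set $w(q_i)=L^4\omega$ and $\varepsilon=1/(L\omega)$.

The atoms act as a clock. If the hub disappears early, a remaining $c_i$ removes $z$. If the hub lasts about $t$ iterations, the atoms are gone, and the chain can keep $z$ active for $F$ more.

**Sources.** We define gadgets $\Sigma_k$ by induction on $k$. A *bundle* of $\Sigma_k$ consists of $N^6$ disjoint copies.

- For $k<0$, start with a chain on a holder's terminal, ending at weight $w_k$.
- For $k\ge0$, put $t=r(k+3)$. Let $\Gamma_0$ be a seed of length $t$, with terminal $x_0=z$. For $1\le i\le k$, let $\Gamma_i$ be a gate over the terminals of $N$ copies of $\Gamma_{i-1}$, with weights $L^2w_i$ and $w_i$ and terminal $x_i$. In every $\Gamma_i$, including $\Gamma_0$, also join $x_i$ to the terminals of a bundle of $\Sigma_{i-3r}$. These terminals have weight $N^3w_i$.

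In both cases, finish $\Sigma_k$ with a gate over the last vertex, with weights $w_k/L^2$ and $w_k/N^9$. The $x$ of this gate is the terminal of $\Sigma_k$.

**The new holder.** Take $T^2$ bundles of $\Sigma_{r^2}$. Put a gate over each bundle, with $w(y)=U_mL^{r^2}$. All these gates share the same vertex $x=H_m$, of weight $U_m$.

**Degrees and size.** Excluding the old holders, every degree and the total weight of every seed is $U_mL^{O(r^2)}$. Choose $C$ so that these are at most $U_{m-1}/L^3$. The new vertices then have degree at most $2U_{m-1}$, and their neighbors have degree at most $2U_{m-2}$. As the stage is safe, up to time $s'_m$ the new vertices are never bad, and they and their neighbors are competitive. All statements in Section 4.3 refer to this period.

Let $S$ bound the number of vertices in a seed and in each $\Sigma_k$ with $k<0$, including holders. For $k\ge0$,
$$|\Sigma_k|\le N^kS+2+\sum_{i=0}^kN^{k-i}\big(2+N^6|\Sigma_{i-3r}|\big).$$
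Induction gives $|\Sigma_k|\le SN^{2(k+3r)}$. So each stage multiplies the size by $L^{O(r^3)}$, and all our gadgets have $L^{O(r^4)}$ vertices.

### 4.3 Proving the Invariant

Put $\tau_i=s'+r(i+3)+i$.

**Lemma 4.2.** *(a) In the solo run of $\Gamma_i$, the terminal is active at time $\tau_i$ with probability at most $N^{-2}$.*

*(b) There is an event of probability at most $N^{-7}$, determined by the ranks in $\Sigma_{r^2}$, outside which the terminal of $\Sigma_{r^2}$ is inactive at time $s'_m-3r$.*

*Proof.* Consider a seed of length $t$ whose holder is removed in iteration $\sigma$. Let $E_u$ be the event that, in iteration $u$, either some $q_i$ beats $p_i$ while $p_i$ beats $h$, or some light vertex beats $h$. Let $E'_u$ be the union of $E_u$ with the event that $z$ beats some $c_i$. By Lemma 4.1,
$$\Pr[E'_u]\le L^{-1}+L^{-4}+L^{-2}\le(1+1/T)/L.$$
If $h$ survives an iteration $u>\sigma$, then it is beaten by a neighbor that does not win. So $E_u$ holds.

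Call atom $i$ *intact* if $d_i$ has rank above $L/U_{m-1}$ in the first $\sigma$ iterations and is beaten by $c_i$ in the next $t$. For fixed $\sigma$, the atoms are intact independently, each with probability at least $(1-\eta)^t/2$. So except with probability $e^{-T^2}+Te^{-L}$, some atom $i$ is intact and all ranks of $H$ are below $L/U_{m-1}$.

In that case $d_i$ cannot win while $c_i$ is active, up to time $\sigma+t$. Any other winner that removes $c_i$ also removes $z$. So $c_i$ is active as long as $z$ is. Once $h$ is gone, $z$ survives an iteration only by beating $c_i$. Hence, if $z$ is active at time $\sigma+v$ with $v\le t$, then $E'_u$ holds for all but at most one $u\in(\sigma,\sigma+v]$.

Fix $\sigma$ and $v\ge0$. We have shown that each of the statements

- "$h$ is active at time $\sigma+v$,"
- "$z$ is active at time $\sigma+v$," where $v\le t$,

implies an event in the ranks that has probability at most $4TL^{1-v}$.

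Now fix a descending path of at most $14r^2$ gates. Let $X$ count the pairs of a gate on the path and an iteration in which its $x$ beats its $y$. Then $\Pr[X\ge e]\le(14r^2T/L^2)^e\le(2L)^{-e}$.

For (a), put $v=r(i+3)\le t$. By (G1), one of the $N^i$ paths from $x_i$ to a seed has $X\ge v$ or has $z$ active at time $s'+v-X$. The variable $X$ is independent of the seed's ranks. Unless the seed's holder is late, $\sigma\le s'$. Summing over $\sigma$ and the value of $X$ bounds the probability for one path by
$$L^{-2r^3}+8T^2L^{1-v}\le L^{-2r^3}+L^{2-v}.\tag{5}$$
Multiplying by $N^i$ gives at most $N^{-2}$.

For (b), continue each path through the chain to the hub. It then has $F+r^2+1$ gates. Put $v=t+5r=r(r^2+8)$, and note that
$$s'_m-3r=s'+v+F+r^2+1.$$
The minimum of independent exponentials is independent of their order, so $X$ is independent of the events $E_u$. Thus (5) applies with $h$ in place of $z$. Multiplying by $N^{r^2}$ gives at most $N^{-7}$. ∎

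Put $e_k=s+F$ for $k<0$, and $e_k=s+r(k+3)+F+k$ for $k\ge0$. Since $F=12r^2$ and $s'-s\le8r^2$, we have
$$e_{i-3r}\ge\tau_i\qquad(0\le i\le r^2).\tag{6}$$
Call $\Sigma_k$ *good* if its terminal is typical and, in the solo run, never wins and is active at time $e_k$.

**Lemma 4.3.** *The source $\Sigma_k$ is good with probability at least $N^{-5}$. Its terminal wins with probability at most $N^{-8}$.*

*Proof.* By (G1), the terminal can win only by beating the $y$ of the last gate. This has probability at most $TL^2/N^9\le N^{-8}$.

We prove the first claim by induction on $k$. For $k<0$ it suffices, by (G2), that the holder is good and the new vertices are typical. This has probability at least $1/4$.

Let $k\ge0$. Call a bundle *sound* if some copy in it is good and none of its terminals wins in its solo run. By induction, a bundle used in $\Sigma_k$ has no good copy with probability at most $e^{-N}$. It is unsound with probability at most $2N^{-2}$.

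Call $\Gamma_i$ *good* if $x_i$ is typical, never wins, and is active at time $s+t+F+i$. Call it *quiet* if $x_i$ never wins and is inactive at time $\tau_i$. Both notions refer to the solo run, and they exclude each other.

If the bundle at $x_i$ has a good copy, then by (6) that copy stays active until time $\tau_i$ unless $x_i$ wins. While some terminal of the bundle is active, $x_i$ wins with probability at most $N^{-3}$ per iteration. With Lemma 4.2(a), this gives
$$\Pr[\Gamma_i\text{ is not quiet}]\le e^{-N}+TN^{-3}+N^{-2}\le2N^{-2}.\tag{7}$$

*The seed.* Condition on the holder being good, and on $\sigma$. Consider two independent events.

The first concerns the light vertices. The chain is typical, no light rank is below $\varepsilon$, and each $d_i$ beats $c_i$ at least once in iterations $\sigma+1,\dots,\sigma+t+r$. Since $M(1-\eta)^{t+r}\le3/T$, this has probability at least $1/2$.

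The second concerns the spider.

- In the first $\sigma$ iterations, all its ranks exceed $L/U_{m-1}$ and the rank of $h$ is below $\varepsilon$.
- It stalls in each of the next $t+r$ iterations.
- In the following iteration, the rank of $h$ is below $\varepsilon$, and some active $p_i$ beats both $h$ and $q_i$.

By Lemma 4.1, this has probability at least $L^{-(t+r+1)}/32$.

Suppose that both events hold and that the bundle at $z$ is sound. No new vertex wins while $H$ is active. During the stalls the hub survives and all atoms disappear. The hub is then removed without winning. By (G2), $z$ is active at time $\sigma+t+r+F$. So $\Gamma_0$ is good with probability at least $L^{-(t+r+2)}=N^{-(k+4)}L^{-2}$.

*The tree.* By (G2), $\Gamma_i$ is good if one child gadget is good, the others are quiet, the bundle at $x_i$ is sound, and the gate is typical. The $N$ choices of the good child give disjoint events. So by (7),
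$$\Pr[\Gamma_i\text{ is good}]\ge N(1-6T/L)\Pr[\Gamma_{i-1}\text{ is good}].$$
After $k\le r^2$ levels and the last gate, the probability is at least $N^{-4}L^{-2}/2\ge N^{-5}$. ∎

**Lemma 4.4.** *The Invariant holds for stage $m$.*

*Proof.* Declare the new gadget late in either of two cases:

- each of its $T^2$ bundles contains a copy in which the event of Lemma 4.2(b) occurs;
- $H_m$ beats the $y$ of some one gate in all of the last $3r$ iterations up to time $s'_m$.

This has probability at most $N^{-T^2}+T^2L^{-3r^3}\le L^{-2r^3}$. Otherwise some bundle is gone by time $s'_m-3r$, and (G1) shows that $H_m$ is gone by time $s'_m$.

Declare the gadget good if it is not late, all its bundles are sound, and all its gates are typical. This has probability at least $1/2$. Then $H_m$ never wins, and no neighbor of $H_m$ wins up to iteration $e_{r^2}+1=s_m$. ∎

### 4.4 Finishing Up the Lower Bound

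The schedule ends by time $r^4\le s'_r$ with $a=b=-1$, so some stage is unsafe. Let $m\le r$ be the first one, and put $U=U_{m-2}$. Choose a multiple $w\in[3U,4U]$ of $J^2$ such that the interval
$$I=[\,w-1,\ (1+2/T^2)w\,]$$
contains none of the at most $3T$ parameters of the schedule. This is possible because there are $\Omega(T^2)$ disjoint intervals of this form.

Let $Z=\lceil\alpha^{1/10}\rceil$. A *trap* is a spider with hub weight $w$, together with $2Z$ *ports*. A port is a vertex of weight one adjacent to the hub. If $m\ge4$, the trap also has a holder from stage $m-3$, whose terminal is adjacent to the whole spider. Otherwise put $\sigma=0$. Use $\varepsilon=1/(2ZL)$.

Take $\lceil\sqrt n\rceil$ layers of $Z$ traps each. For every two traps in consecutive layers, join a port of one to a port of the other, using each port at most once. The maximum degree is at most $5U_{-1}\le\alpha$. The number of nodes is at most $\lceil\sqrt n\rceil Z\alpha L^{O(r^4)}\le n$. Add isolated nodes to reach exactly $n$.

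Call a trap *lucky* if the following hold.

- No rank of a port is below $\varepsilon$ in the first $T$ iterations.
- The holder, if present, is good. In the first $\sigma$ iterations, all ranks of the spider exceed $L/U_{m-3}$ and the rank of the hub is below $\varepsilon$.
- The ranks make the spider stall in iterations $\sigma+1,\dots,s'_m$.

At most $4r^3$ stalls are required. By Lemma 4.1, traps are lucky independently, each with probability at least $L^{-5r^3}\ge\alpha^{-1/20}$.

Consider a lucky trap. While its holder is present, the safety of stage $m-3$ keeps the thresholds from affecting it, and no vertex of its spider or port wins. Afterward, the nodes of its hub, its ports and its active vertices $p_i$ all have degrees in $I$. No node of the spider or ports, and no neighbor of such a node, has degree above $I$.

Let $t^*$ be the first iteration with $\max(a_t,b_t)<w-1$. Let $t^\circ$ be the first with $\rho_t<w-1$, or $\infty$ if there is none. Since stage $m$ is unsafe, $\min(t^*,t^\circ)\le s'_m$.

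As $I$ contains no parameter, no node of the spider or ports is declared bad before $t^*$. Before $t^\circ$, the stalls preserve the hub and no port wins. From $t^\circ$ on, the hub and all its neighbors opt out. They do so permanently, because $\rho_t$ never increases.

So the hub is still active at the third step of iteration $t^*$. The same is true of each port that is joined to another lucky trap. Each of these nodes has at least $w-1$ neighbors of degree at least $w-1$, so all of them enter $B_{t^*}$.

Every layer contains a lucky trap, except with probability at most $\lceil\sqrt n\rceil\exp(-\alpha^{1/20})=o(1)$. The lucky hubs and the ports between them then form a connected subgraph of $B_{t^*}$ that meets every layer. Since $r^4=\Theta((\log\alpha/\log\log\alpha)^{4/3})$, this proves Theorem 1.2. ∎
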